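# Subzero matrix completion in the worst case: how many nonzeros it takes to force a high rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A subzero completion of a nonnegative matrix $S$ is a real matrix $L$ with $S=\max(0,L)$. We determine how low a rank can be guaranteed for such an exact completion from the number of nonzeros alone. A matrix with $p$ nonzeros has a subzero completion whose rank $r$ satisfies $r(r+1)/2\le p$, unless it consists of five nonzeros in distinct rows and columns. The resulting bound on $r$ is attained for every $p\ne5$, and the exceptional matrices need rank three. We also consider the core number $k$, the degeneracy of the bipartite graph of nonzeros. We show that rank $3k+1$ always suffices, and for every $k$ we construct a binary matrix that needs rank at least $3k$. For almost every choice of values on a given support, the core number determines the least rank of a completion up to a constant factor.

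## 1 Introduction

The zeros of a nonnegative matrix $S$ can be treated as room for maneuver. If we replace them by arbitrary nonpositive numbers, we obtain a matrix $L$ from which $S$ is recovered by the elementwise rule $S=\max(0,L)$. A good choice of these numbers can lower the rank enormously. This observation underlies a model of sparse data introduced by Saul [2].

Saul, Huang, Bollweg, Soules and Halikias [1] call such an $L$ a *subzero matrix completion* of $S$. They construct low-rank completions for rings, hypercubes and block diagonal matrices, and they present these as evidence of a connection between sparsity and rank. In the other direction, they show that no completion has smaller rank than a strictly positive submatrix of $S$. They also point out two limits of this obstruction. It says nothing about binary matrices, and it never exceeds $\sqrt p$ when $S$ has $p$ nonzeros.

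This leaves open what sparsity guarantees by itself, for a matrix with no geometric structure. We answer this question exactly. Among all nonnegative matrices with $p$ nonzeros, of any size, the largest rank that an exact completion can require is

$$\left\lfloor \frac{\sqrt{8p+1}-1}{2}\right\rfloor\approx\sqrt{2p}\qquad(p\neq5),$$

and it is three when $p=5$ (Theorem 1). For large $p$, a dense positive block is therefore not the worst case. A triangle of ones needs a higher rank with the same number of nonzeros.

A total count is a coarse measure for a large network. A finer one is the core number, which can be small even when some rows and columns are full. We prove that core number $k$ guarantees an exact completion of rank at most $3k+1$, and that no bound below $3k$ is valid in general (Theorem 2).

The paper proceeds as follows. Section 2 gives a polynomial construction and the examples that supply our worst-case lower bounds. Section 3 proves the result on the number of nonzeros, and Section 4 proves the result on the core number. Section 5 describes related work, and Section 6 discusses what remains open.

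## 2 Constructions and examples

We call a row or column a *line*. The *support* of a line or matrix is the set of positions of its nonzeros. We also view the support of $S$ as the edge set of a bipartite graph whose vertices are the lines.

**Definition 1.** The *subzero rank* $\operatorname{sr}(S)$ is the least rank of a real matrix $L$ with $S=\max(0,L)$.

**Definition 2.** The *core number* of $S$ is the least $k$ for which its lines can be listed so that each is adjacent to at most $k$ earlier lines.

Equivalently, the core number is the largest $k$ for which some nonempty submatrix has at least $k$ nonzeros in each of its lines. It can be computed in linear time [11].

The subzero rank is unchanged if we transpose $S$, permute its rows or columns, add zero lines, or multiply a line by a positive number. It cannot increase on passing to a submatrix. Deleting one line lowers it by at most one, because that line can be appended unchanged to a completion of the rest.

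### 2.1 Polynomial constructions

Let $S$ be an $m\times n$ nonnegative matrix. We write $P_i\subseteq\{1,\dots,n\}$ for the support of row $i$, and $d_i=|P_i|$ for its size. We write $s_i$ for the largest $s\ge0$ with $\{1,\dots,s\}\subseteq P_i$. The number of nonzeros in column $j$ is $e_j$.

**Definition 3.** A *barrier* for row $i$ is a nonzero real polynomial that vanishes on $P_i$ and is positive on the rest of $\{1,\dots,n\}$.

The polynomial $\prod_{j\in P_i}(x-j)^2$ is a barrier of degree $2d_i$. Its degree can be lowered in three situations:

- If $1\in P_i$, replace $(x-1)^2$ by $x-1$.
- If $n\in P_i$, replace $(x-n)^2$ by $n-x$.
- If $j,j+1\in P_i$, replace their two squared factors by $(x-j)(x-j-1)$.

We will also use the barrier

$$h_i(x)=\prod_{j\le s_i}(x-j)\prod_{j\in P_i,\ j>s_i}(x-j)^2,\qquad \deg h_i=2d_i-s_i. \tag{1}$$

Barriers of degree less than $r$ give completions of rank at most $r$. The next lemma shows that positivity of the data also lets us handle certain barriers of degree exactly $r$.

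**Lemma 1.** *Let $r\ge1$. Suppose that each row $i$ either (a) has a barrier of degree at most $r-1$, or (b) satisfies $2d_i-s_i=r$ and $s_i\ge2$. Then $\operatorname{sr}(S)\le r$.*

*Proof.* Let $c=1$ if $r$ is even and $c=2$ if $r$ is odd. In a row of type (b), $s_i$ has the parity of $r$, so $s_i-c$ is positive and odd. Put $\tilde h_i(x)=h_i(x)/(x-c)$. This polynomial has degree $r-1$, vanishes on $P_i\setminus\{c\}$, and is positive at the columns outside $P_i$. At $x=c$ it has exactly $s_i-c$ negative factors, so $\tilde h_i(c)<0$.

Let $g_i$ be the polynomial of degree less than $d_i\le r$ that vanishes at $c$ and equals $S_{ij}$ at the other $j\in P_i$. Set

$$f_i=g_i+\lambda S_{ic}\,\tilde h_i/\tilde h_i(c).$$

Choose $\lambda>0$ so large that every such $f_i$ is negative at the columns outside $P_i$. Then $f_i$ completes row $i$ of the matrix $S^\lambda$ obtained by multiplying column $c$ of $S$ by $\lambda$. If there are no rows of type (b), take $S^\lambda=S$.

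Each remaining row has a barrier $h$ with $d_i\le\deg h\le r-1$. Let $g_i$ interpolate its nonzeros in $S^\lambda$ with degree less than $d_i$, taking $g_i=0$ for a zero row. Then $f_i=g_i-Mh$ completes this row when $M$ is large.

Every $f_i$ has degree less than $r$. Hence the matrix with elements $f_i(j)$ has rank at most $r$, and $\operatorname{sr}(S)=\operatorname{sr}(S^\lambda)\le r$. ∎

The following special case is the standard polynomial argument for sign patterns [4, 5, 6], with interpolation added.

**Corollary 1.** *If every row of $S$, or every column, has at most $d$ nonzeros, then $\operatorname{sr}(S)\le2d+1$.*

### 2.2 Example: a triangle of ones

Let $T_r$ be the $r\times r$ matrix with ones on and above the diagonal and zeros below it. It has $\binom{r+1}{2}$ nonzeros, and all of its positive submatrices have rank one.

**Proposition 1.** *Every subzero completion of $T_r$ has rank $r$.*

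*Proof.* The first row of a completion consists of ones. Subtract it from each other row. For $i\ge2$, the new row $i$ vanishes in columns $i,\dots,r$ and is at most $-1$ in column $i-1$. These $r-1$ rows are linearly independent. They all vanish in the last column, so the first row is not in their span. ∎

### 2.3 Example: five isolated nonzeros

We call a matrix *exceptional* if it has exactly five nonzeros, no two in the same line.

**Proposition 2.** *An exceptional matrix has subzero rank three.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound, we may assume that $S$ is a $5\times5$ diagonal matrix. Suppose that $L_{ij}=a_i\cdot b_j$ is a completion with $a_i,b_j\in\mathbb R^2$.

The $a_i$ are nonzero, so some line through the origin misses all five. Three of them lie on the same side of that line, and one of these three is a nonnegative combination of the other two. Say $a_2=\alpha a_1+\beta a_3$ with $\alpha,\beta\ge0$. Then $0<L_{22}=\alpha L_{12}+\beta L_{32}\le0$, a contradiction. ∎

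### 2.4 Example: three times the core number

In the next example, equality constraints use up $k$ dimensions and inequality constraints require $2k$ more. For $k\ge1$, let

$$W_k=\begin{bmatrix}T_k&J\\0&X\end{bmatrix}.$$

Here $J$ is the $k\times(2k+1)$ matrix of ones. The rows of $X$ are the indicator vectors of all nonempty sets of at most $k$ of its $2k+1$ columns.

**Proposition 3.** *The binary matrix $W_k$ has core number $k$ and subzero rank at least $3k$.*

*Proof.* List the top $k$ rows, then all the columns, then the remaining rows. Each line has at most $k$ earlier neighbors. The submatrix $J$ shows that the core number is no smaller than $k$.

Let $L_{ij}=a_i\cdot b_j$ be a completion with vectors in $\mathbb R^r$. By Proposition 1, the vectors $a_1,\dots,a_k$ are independent. The vectors $b_j$ of the last $2k+1$ columns satisfy $a_i\cdot b_j=1$ for $i\le k$, so they lie in an affine subspace of dimension $r-k$.

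If $r<3k$, these $2k+1$ vectors are affinely dependent. Thus $\sum_j\lambda_jb_j=0$ and $\sum_j\lambda_j=0$ for some $\lambda\neq0$. After replacing $\lambda$ by $-\lambda$ if necessary, the set $P=\{j:\lambda_j>0\}$ is nonempty and has at most $k$ elements. Let $i$ be the row of $X$ with support $P$. Then

$$0=\sum_j\lambda_jL_{ij}\ \ge\ \sum_{j\in P}\lambda_j\ >\ 0,$$

a contradiction. ∎

## 3 Rank versus the number of nonzeros

The triangle $T_{r+1}$ has $r+1$ more nonzeros than $T_r$. To prove a matching upper bound by induction, we need to remove $r+1$ nonzeros at a cost of one unit of rank. Deleting the heaviest row is not enough, since Corollary 1 only guarantees a row with about $r/2$ nonzeros. That approach gives a bound of about $2\sqrt p$. We recover the missing factor by removing a row and a column together.

### 3.1 Pivoting on a zero

**Lemma 2.** *Suppose that $S_{ij}=0$, and let $R$ be obtained by deleting row $i$ and column $j$. There is a nonnegative matrix $S'$, with the same support as $R$, such that $\operatorname{sr}(S)\le1+\operatorname{sr}(S')$.*

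*Proof.* Move the zero to the upper left corner. Let $u$ and $v^\top$ be the rest of its column and row. Define $S'$ to equal $R+uv^\top$ on the support of $R$ and zero elsewhere. For a subzero completion $L'$ of $S'$, compare

$$S=\begin{bmatrix}0&v^\top\\u&R\end{bmatrix},\qquad L=\begin{bmatrix}-1&v^\top\\u&L'-uv^\top\end{bmatrix}.$$

Since $uv^\top\ge0$, the matrix $L$ is a subzero completion of $S$. The Schur complement of its corner element is $L'$, so $\operatorname{rank}L=1+\operatorname{rank}L'$. ∎

We call this operation a *pivot*. It removes $d_i+e_j$ nonzeros.

### 3.2 Ordering the columns

When no pivot or deletion removes enough nonzeros, we will build a completion from barriers. One borderline case needs a carefully chosen order of the columns.

**Lemma 3.** *Let $q\ge2$, and consider at most $2q+3$ distinct $q$-element subsets of a finite set $V$. Then $V$ can be ordered so that each of these subsets contains the first element, the last element, or two consecutive elements.*

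*Proof.* A *path system* is a graph whose components are paths, possibly single vertices. We say that it *serves* a set if the set contains both ends of one of its edges. If we lay the paths end to end, every set that is served contains two consecutive elements.

We first show that any $2q-2$ or fewer sets of size $q$ can be served. Process them in turn, adding at most one edge for each. Suppose that the next set $P$ is not yet served. There are at most $2q-3$ edges, and each has at most one end in $P$. Hence

$$\sum_{v\in P}(2-\deg v)\ge3.$$

The nonnegative quantities $2-\deg v$ sum to two on each path. So $P$ contains ends of two different paths, and we join those ends.

Now suppose that some element $v$ lies in at least three of the given sets, and put it first. If the sets avoiding $v$ are pairwise disjoint, serve each by one edge. Otherwise some $w$ lies in two of them, and we put $w$ last. At most $2q-2$ sets avoid both $v$ and $w$, and they can be served on $V\setminus\{v,w\}$.

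It remains to treat the case where every element lies in at most two sets. Choosing a pair from each set gives a multigraph of maximum degree at most two.

If $q=2$, this graph is simple and has at most seven edges, so it has at most two cycles. Delete one edge from each cycle, and place the resulting paths at the two ends of the order. Each deleted edge then contains the first or last element.

If $q\ge3$, choose the pairs to minimize the number of cycles, counting a double edge as a cycle. Suppose that the pair $\{u,v\}$ chosen from $P$ lies on a cycle. Replace it by $\{u,w\}$, where $w$ is a third element of $P$. All degrees remain at most two. The vertex $v$ now has degree one and is still connected to $u$, so the new edge lies in a component that is a path. We have destroyed a cycle without creating one, contrary to minimality. Thus the chosen pairs form a path system. ∎

### 3.3 Matrices without a good pivot

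The main idea of the next proof is to sort the columns by their numbers of nonzeros and examine the first zero in each row. If the barrier (1) of some row has high degree, then all columns from that zero onward must be light, and we can complete the matrix by columns instead.

**Lemma 4.** *Let $r\ge2$, and let $S$ have fewer than $\binom{r+2}{2}$ nonzeros. Suppose that every line has at most $r$ nonzeros, and that $d_i+e_j\le r$ whenever $S_{ij}=0$. Then $\operatorname{sr}(S)\le r$, unless $r=2$ and $S$ is exceptional.*

*Proof.* Suppose that $\operatorname{sr}(S)>r$, so that $n>r$. Sort the columns so that $e_1\ge e_2\ge\cdots$. Every row has $s_i\le d_i\le r<n$, and therefore $S_{i,s_i+1}=0$. The hypothesis gives

$$e_j\le r-d_i\qquad\text{for all }j>s_i. \tag{2}$$

Delete the first $s_i$ columns and apply Corollary 1 to the others. This yields

$$r+1\le\operatorname{sr}(S)\le s_i+2(r-d_i)+1.$$

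Hence $2d_i-s_i\le r$ in every row.

By (1) and Lemma 1, some row $i$ must have $2d_i-s_i=r$ and $s_i\le1$. Put $q=\lfloor r/2\rfloor$. Parity forces $s_i=r-2q$ and $d_i=r-q$. By (2), at most $r-2q$ columns have more than $q$ nonzeros. Our assumptions are invariant under transposition, so the same holds for rows. There are now three cases.

*Case $r=2q+1$.* Row $i$ has $q+1$ nonzeros, and every other row has at most $q$. Move the columns of $P_i$ to the front. Row $i$ then has a barrier of degree $q+1\le2q$, and every other row has one of degree at most $2q$. Lemma 1 gives a contradiction.

*Case $r=2q\ge4$.* Every row has at most $q$ nonzeros. The total is at most $\binom{2q+2}{2}-1=q(2q+3)$, so at most $2q+3$ rows have exactly $q$. Order the columns by applying Lemma 3 to their supports. Every row then has a barrier of degree at most $2q-1$. Again Lemma 1 gives a contradiction.

*Case $r=2$.* There are at most five nonzeros, and no two share a line. For $a,b\ge0$, the matrix

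$$\begin{bmatrix}a&-a\\-b&b\end{bmatrix} \tag{3}$$

is a subzero completion of $\operatorname{diag}(a,b)$ with rank at most one. Two such diagonal blocks handle four or fewer nonzeros. So $S$ is exceptional. ∎

### 3.4 The exact bound

**Theorem 1.** *Let $S$ be a nonnegative matrix with $p$ nonzeros. Unless $S$ is exceptional,*

$$\binom{\operatorname{sr}(S)+1}{2}\le p.$$

*The maximum subzero rank over all nonnegative matrices with $p$ nonzeros is $\lfloor(\sqrt{8p+1}-1)/2\rfloor$ for $p\ne5$, and it is $3$ for $p=5$.*

*Proof.* We show by induction on $r$ that $p<\binom{r+2}{2}$ implies $\operatorname{sr}(S)\le r$, unless $r=2$ and $S$ is exceptional. For $r=0$ the matrix is zero. For $r=1$ it has at most two nonzeros. Either they lie in one line, or we use (3).

Let $r\ge2$. If Lemma 4 applies, we are done. Otherwise a line deletion or a pivot removes at least $r+1$ nonzeros. It leaves a matrix $S'$ with fewer than $\binom{r+1}{2}$ nonzeros and with $\operatorname{sr}(S)\le1+\operatorname{sr}(S')$. The induction hypothesis finishes the step unless $r=3$ and $S'$ is exceptional.

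In that situation $S$ has nine nonzeros, and exactly four were removed. Up to transposition there are three possibilities.

*All four lie in one row $i$.* The five surviving nonzeros occupy five different columns, and row $i$ vanishes in at least one of them. A pivot there leaves at most four nonzeros. The case $r=2$ then gives $\operatorname{sr}(S)\le3$.

*The pivot at $(i,j)$ has $d_i=3$ and $e_j=1$.* Let $i'$ be the row containing the nonzero of column $j$. Its support is $\{j\}$ or a pair $\{j,j'\}$. Every row other than $i$ and $i'$ has at most one nonzero. Put the three columns of $P_i$ first, and put $j$ next to $j'$ if $j'$ exists. This is possible because $j\notin P_i$: if $j'\in P_i$, put $j'$ third and $j$ fourth. Row $i$ now has $d_i=s_i=3$, so it is of type (b) in Lemma 1 with $r=3$. All other rows have barriers of degree at most two. Hence $\operatorname{sr}(S)\le3$.

*The pivot at $(i,j)$ has $d_i=e_j=2$.* Every line of $S$ has at most two nonzeros, and at most three rows have two. Regard the distinct supports of those rows as edges of a graph on the columns. If this graph is a path system, a suitable order gives every row a barrier of degree at most two, and Lemma 1 applies. Otherwise its edges form a triangle. The three rows and three columns of that triangle contain six nonzeros and meet no others. So, up to permutations and zero lines, $S$ is block diagonal with two $3\times3$ blocks $C$ and $D$. The sign-flipping construction of [1],

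$$\begin{bmatrix}C&-D\\-C&D\end{bmatrix},$$

is then a completion of rank at most three.

This completes the induction and proves the inequality. For sharpness, let $r$ be the largest integer with $\binom{r+1}{2}\le p$. Start from $T_r$ and place the remaining nonzeros in new rows and columns. By Proposition 1, this matrix has subzero rank at least $r$. Proposition 2 settles $p=5$. ∎

## 4 Rank versus the core number

We now show that the example in Section 2.4 is the worst possible, up to one unit of rank. We split the support into $k$ forests and spend three units of rank on each. The forests must be chosen with care, so that fitting one of them hardly disturbs the elements already fitted.

### 4.1 Fitting one forest

Let $G$ be a bipartite graph on the lines of an $m\times n$ matrix, with these lines numbered $1,\dots,N$ in any order. A *back edge* of a vertex joins it to a vertex with a smaller number. If one of $u,v$ is a row and the other is a column, we use the subscript $uv$ for the element where they cross.

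**Lemma 5.** *There is a set $E'$, consisting of one back edge of each vertex that has any, with the following property. For all $R,\varepsilon>0$, there is a continuous map $c\mapsto F(c)$ from $[-R,R]^{E'}$ to the $m\times n$ matrices of rank at most three such that:*

1. *$F(c)_e=c_e$ for every $e\in E'$;*
2. *$|F(c)_e|\le\varepsilon$ for every other edge $e$ of $G$;*
3. *$F(c)_e\le\varepsilon$ at every position $e$ that is not an edge.*

*Proof.* There are four steps. We select the forest by a threshold on vertex weights, order the vertices, construct a matrix of rank three, and rescale its lines.

**Weights.** We define weights $w_v$ for $v=1,\dots,N$ in turn. If $v$ has no back edge, call it a *root* and set $w_v=-3^{-v}$. Otherwise let its *parent* $\pi(v)$ be its earlier neighbor of largest weight, and set

$$w_v=3^{-v}-w_{\pi(v)}. \tag{4}$$

By induction, $3^vw_v$ is an integer not divisible by three. Hence $w_u\neq\pm w_v$ for $u\ne v$, and in particular parents are well defined. Let $E'$ consist of the edges $\{\pi(v),v\}$.

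On such an edge the weights sum to $3^{-v}>0$. Consider any other edge $\{u,v\}$, with $u<v$. The weights $w_u<w_{\pi(v)}$ are both multiples of $3^{-(v-1)}$, so (4) gives

$$w_u+w_v\le3^{-v}-3^{-(v-1)}<0. \tag{5}$$

**Order.** Give depth zero to roots that are rows and depth one to roots that are columns. Give every other vertex a depth one greater than its parent. Then rows have even depth and columns have odd depth. Sort the vertices by increasing depth, breaking ties by decreasing weight, and let $\nu(v)\in\{1,\dots,N\}$ be the place of $v$ in this order.

Consider a position $\{u,v\}\notin E'$ with $w_u+w_v>0$, where $u$ has the smaller depth. We claim that $v$ has a parent and that

$$\nu(u)<\nu(\pi(v)). \tag{6}$$

If $v$ were a root, then $u$ would have depth zero. Both would be roots, and their weights would have a negative sum. So $\pi=\pi(v)$ exists, and $u\ne\pi$. If $u$ has smaller depth than $\pi$, then (6) is immediate.

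Otherwise $u$ and $\pi$ have the same depth. By (4), the weight of a vertex is a sum of terms $\pm3^{-a}$, where $a$ runs over that vertex and its ancestors. Each sign depends only on $a$ and the depth of the vertex. Common ancestors therefore cancel in $w_u-w_\pi$. What remains is a signed sum of distinct powers of three that includes $3^{-\pi}$. If $3^{-a}$ is the largest of these powers, the others sum to less than $\tfrac12 3^{-a}$. Thus

$$|w_u-w_\pi|>\tfrac12\,3^{-\pi}>3^{-v}.$$

But $0<w_u+w_v=w_u-w_\pi+3^{-v}$. Hence $w_u>w_\pi$, which proves (6).

**A matrix of rank three.** For each nonroot $v$, let $\gamma_v$ be a number with $|\gamma_v|\le\frac18$. Put $x_v=4^{-\nu(v)}$ for all $v$, and $y_v=0$ for roots. For nonroots, in order of depth, define

$$t_v=1-\gamma_v-y_{\pi(v)}x_v,\qquad y_v=t_v\,4^{\nu(\pi(v))}.$$

We claim that $\frac12\le t_v\le\frac98$. The term $y_{\pi(v)}x_v$ vanishes if $\pi(v)$ is a root. Otherwise it lies between $0$ and $t_{\pi(v)}/4\le\frac9{32}$ by induction, since the grandparent of $v$ precedes $v$ in the order $\nu$. The claim follows because $\frac78-\frac9{32}>\frac12$.

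The matrix

$$K_{uv}=1-x_uy_v-y_ux_v$$

has rank at most three and depends continuously on $\gamma$. Its elements are bounded in absolute value by $4^{N+1}$. By construction, $K_{\pi(v)v}=\gamma_v$. At a position outside $E'$ with $w_u+w_v>0$, labeled as in (6), we have $x_uy_v\ge4t_v\ge2$. Since $y_ux_v\ge0$, it follows that $K_{uv}\le-1$.

**Rescaling.** For $M>1$, set

$$\gamma_v=c_{\pi(v)v}\,M^{-3^{-v}},\qquad F(c)_{uv}=M^{w_u+w_v}K_{uv}.$$

If $M$ is large, then $|\gamma_v|\le\frac18$ for all $c\in[-R,R]^{E'}$. The matrix $F(c)$ is a rescaling of the lines of $K$, so it has rank at most three. It equals $c$ on $E'$, and it is negative at all other positions with a positive weight sum. At positions with a negative weight sum, it tends to zero as $M\to\infty$, uniformly in $c$. By (5), these positions include every edge outside $E'$. Any sufficiently large $M$ therefore works. ∎

### 4.2 Assembling the forests

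Adding the matrices from Lemma 5 leaves small errors on the support. We remove them with a fixed point argument.

**Theorem 2.** *Every nonnegative matrix $S$ with core number $k\ge1$ has a subzero completion of rank at most $3k+1$. It can be chosen strictly negative at all zeros of $S$. For every $k\ge1$, there is a binary matrix with core number $k$ and subzero rank at least $3k$.*

*Proof.* The last statement is Proposition 3. For the others, let $G_1$ be the graph of $S$ and $E$ its edge set. Number the lines so that each has at most $k$ back edges. For $\ell=1,\dots,k$, let $E_\ell$ be the set that Lemma 5 supplies for $G_\ell$, and let $G_{\ell+1}=G_\ell-E_\ell$. Each round removes one back edge from every vertex that still has one. Hence $E_1,\dots,E_k$ partition $E$.

Put $\varepsilon=1/(2k)$. Let $Z$ be the cube of vectors $z\in\mathbb R^E$ with $|z_e-S_e|\le1$ for all $e\in E$. Let $L_{k+1}(z)$ be the matrix whose elements all equal $-1$. For $\ell=k,k-1,\dots,1$, define

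$$L_\ell(z)=L_{\ell+1}(z)+F_\ell\Big(\big(z_e-L_{\ell+1}(z)_e\big)_{e\in E_\ell}\Big).$$

Here $F_\ell$ is the map from Lemma 5 for $G_\ell$. Its argument is a continuous function on the compact set $Z$, so a single sufficiently large $R$ serves for all $z$ at this step.

The matrix $L_1(z)$ is continuous in $z$ and has rank at most $3k+1$. Outside $E$, its elements are at most $-1+k\varepsilon=-\frac12$. For $e\in E_\ell$ we have $L_\ell(z)_e=z_e$. For each $\ell'<\ell$, this $e$ is an edge of $G_{\ell'}$ outside $E_{\ell'}$, so adding $F_{\ell'}$ changes that element by at most $\varepsilon$. Thus

$$|L_1(z)_e-z_e|\le\tfrac12\qquad\text{for all }e\in E.$$

It follows that the continuous map

$$z\ \longmapsto\ \big(S_e+z_e-L_1(z)_e\big)_{e\in E}$$

sends $Z$ into itself. By Brouwer's theorem it has a fixed point $z^*$. Then $L_1(z^*)$ agrees with $S$ on $E$, and it is the required completion. ∎

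### 4.3 Consequences

The authors of [1] ask which graphs have signless Laplacians with low-rank completions. (The signless Laplacian is the weighted adjacency matrix plus the diagonal matrix of weighted degrees.) Theorem 2 gives a sufficient condition that depends on neither the edge weights nor the maximum degree.

**Corollary 2.** *Suppose that the nodes of a graph can be listed so that each has at most $k$ earlier neighbors. For any nonnegative edge weights, its signless Laplacian has subzero rank at most $3k+4$. For planar graphs, rank $19$ suffices.*

*Proof.* Follow the given list, writing down the row and then the column of each node. This shows that the core number is at most $k+1$. Planar graphs admit such a list with $k=5$. ∎

Special values can make the subzero rank much smaller than the core number, as in a matrix of ones. A standard dimension count [8, Proposition 2.5] shows that this is atypical.

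**Corollary 3.** *Fix a support with core number $k\ge1$. For Lebesgue-almost every choice of positive values on it,*

$$k/2<\operatorname{sr}(S)\le3k+1.$$

*Proof.* Choose an $m'\times n'$ submatrix with at least $k$ nonzeros in each line. It has $p'\ge k(m'+n')/2$ nonzeros. For $r=\lfloor k/2\rfloor$, the $m'\times n'$ matrices of rank at most $r$ form an algebraic set of dimension $r(m'+n'-r)<p'$. Its projection onto the $p'$ supported positions has measure zero. The upper bound is Theorem 2. ∎

## 5 Related work

The model $S=\max(0,L)$ was proposed in [2], and algorithms for fitting it are developed in [1, 2, 3], among other places. The closest theoretical results are the structured examples and the positive-submatrix bound of [1]. The remark there that this bound is at most $\sqrt p$ prompted Theorem 1.

Ordinary matrix completion places no inequalities on the unspecified elements. In that setting, $p$ specified elements can always be completed with a rank $r$ satisfying $\binom{r+1}{2}\le p$. This follows, for instance, from the rank bound of Barvinok [9] and Pataki [10] for semidefinite programs. Theorem 1 shows that for positive data the same bound survives $mn-p$ added inequalities, with one exception.

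Bernstein, Blekherman and Sinn [8] show that core number $k$ gives ordinary completions of rank at most $k$ for typical values, and at most $2k$ for all values (their Corollary 4.5 and Proposition 2.9). For this measure of sparsity the inequalities do have a cost, since Theorem 2 identifies the worst-case coefficient as three. Triangular patterns are a known source of high rank in ordinary completion, and Proposition 1 is a subzero analogue of [8, Example 2.10].

A second line of work prescribes only the signs of a matrix. The polynomial method behind Corollary 1 goes back to Alon, Frankl and Rödl [4] and is used in [5, 6]. Chanpuriya et al. [7] realize the sign pattern of a graph of arboricity $\alpha$ in rank $O(\alpha^2)$ by multiplying two polynomial constructions. Hambardzumyan et al. [12] obtain an $O(\sqrt p)$ bound for a different quantity, the spiky rank, by greedily removing nonzeros.

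Several of our ingredients have familiar ancestors. The last step of Proposition 3 is Radon's argument. Combining low-rank matrices at widely separated scales is a standard device for sign rank; see [14, Lemma 2.3]. Lemma 5 was guided by the theorem of Trotter and Moore [13] that a partial order whose diagram is a tree is an intersection of three linear orders.

## 6 Discussion

We have determined the worst-case subzero rank exactly as a function of the number of nonzeros, and to within one as a function of the core number. These bounds provide a baseline for claims of latent structure, because they hold whatever the data may be. For the sizes and densities reported in [1], Theorem 1 gives exact completions of rank below 6,300 for the fly connectome and below 10,600 for the bigram matrix.

The results concern rank in exact arithmetic. Our completions can have extremely large negative elements, and we make no claim that they are numerically stable or that they save storage.

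Two questions remain open. First, for general $k$ we have not decided whether the maximum in Theorem 2 is $3k$ or $3k+1$. Second, the worst case may change if arbitrarily small errors are allowed. The matrices $L_{ij}=1-M^{i-j-1/2}$ have rank at most two, yet $\max(0,L)\to T_r$ as $M\to\infty$. By contrast, a nonsingular positive block keeps its rank under small perturbations. So for large $p$, the worst-case rank needed for arbitrarily accurate approximation lies between $\lfloor\sqrt p\rfloor$ and $\sqrt{2p}$. It would be interesting to know whether the positive submatrices of [1] are asymptotically the worst obstruction in that setting.
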